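# The Exact Price of Random Delays in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box reductions make online learning algorithms tolerate delayed feedback, at a cost that has been measured by the largest number of outstanding feedbacks. We determine the smallest possible cost exactly, for every i.i.d. delay distribution. In adversarial partial monitoring, a regret bound $f(n)$ becomes $\kappa f(n/\kappa)$, where $\kappa$ is the expected time until the first feedback arrives. This number is finite even when the mean delay is infinite, and it is of order $\sqrt d$ for geometric delays with mean $d$. The reduction has no parameters: it copies the instance that received the freshest feedback and ignores older feedback. Its finite-horizon guarantee is exactly optimal for every concave $f$, every horizon and every delay distribution. It also attains the optimal expected mistake bound of every hypothesis class. In finite stochastic problems, the optimal additive penalty is the mean delay times the sum of the gaps.

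## 1. Introduction

This paper is about sequential prediction when feedback returns after a random delay, and hence out of order. An advertising engine may hear about its latest user before it hears about an earlier one. A job sent to a fast worker may finish before an older job sent to a slow one.

Joulani, György and Szepesvári (2013) gave two reductions that handle such delays in partial monitoring: BOLD for adversarial problems and QPM-D for stochastic ones. Both guarantees depend on $G_n^*$, the largest number of outstanding feedbacks in $n$ rounds. This quantity penalizes randomness, since it tends to infinity for any i.i.d. delays with unbounded support. Yet randomness also lets new feedback overtake old feedback. BOLD, which keeps each instance idle until its own feedback returns, does not exploit this. We therefore ask:

*What is the best guarantee that a reduction can give, as an exact function of the delay distribution?*

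In adversarial problems, the factor $\mathbb E[G_n^*]+1$ can be replaced by
$$\kappa=\mathbb E\Big[\min_{s\ge1}(s+\tau_s)\Big],$$
where $\tau_s$ is the delay of round $s$, and no smaller constant works. Our reduction grows a tree of copies of the base algorithm. Its analysis rests on an identity showing that the abandoned branches of this tree are paid for in expectation. In stochastic problems, we show that $\mathbb E[G_n^*]$ can be replaced by the mean delay, and again no smaller constant works. Both lower bounds hold for all forecasters, black-box or not.

Section 2 gives the model and discusses earlier work. Sections 3.1 and 3.2 treat adversarial and stochastic problems. Section 4 shows that in online classification the factor $\kappa$ is exact for each individual hypothesis class. Two proofs are deferred to the appendix.

## 2. The random delay model

A game consists of sets $\mathcal X$, $\mathcal A$, $\mathcal B$ of side information values, predictions and outcomes, a bounded reward function $r$, a feedback function $h$, and a class $\mathcal F$ of comparators $a:\mathcal X\to\mathcal A$. In round $t$ the forecaster sees $x_t$, predicts $a_t$, and earns the possibly hidden reward $r(x_t,a_t,b_t)$. The feedback $h_t=h(x_t,a_t,b_t)$ arrives, with its timestamp, at the end of round $t+\tau_t$. The regret is
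$$R_n=\sup_{a\in\mathcal F}R_n(a),\qquad R_n(a)=\sum_{t=1}^n\big(r(x_t,a(x_t),b_t)-r(x_t,a_t,b_t)\big).$$
Unless stated otherwise, the environment is oblivious: the sequence $(x_t,b_t)$ is fixed in advance. Then $\mathbb E[R_n]=\sup_a\mathbb E[R_n(a)]$.

The delays are i.i.d. copies of a variable $\tau\in\{0,1,\dots\}\cup\{\infty\}$ with $\mathbb P(\tau<\infty)>0$. They are independent of the outcomes and of the forecaster's internal randomness. We write $G_t=\#\{s<t:s+\tau_s\ge t\}$ and $G_n^*=\max_{t\le n}G_t$.

Define $w_0=1$ and
$$w_m=\prod_{j=0}^{m-1}\mathbb P(\tau>j),\qquad \kappa_n=\sum_{m=0}^{n-1}w_m,\qquad \kappa=\sum_{m=0}^{\infty}w_m .$$
Here $w_m$ is the probability that no feedback arrives in the first $m$ rounds, so the two definitions of $\kappa$ agree. The sequence $w_m$ eventually decays at least geometrically, so $\kappa<\infty$. Since $w_m\le\mathbb P(\tau\ge m)$, we also have $\kappa\le1+\mathbb E[\tau]$. For example:

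- A constant delay $d$ gives $\kappa=d+1$.
- Geometric delays with mean $d$ give $w_m=(\frac d{d+1})^{m(m+1)/2}$, so $\kappa\sim\sqrt{\pi d/2}$ as $d\to\infty$.
- If $\mathbb P(\tau=0)=p>0$, then $\kappa\le1/p$, whatever the tail.

### 2.1 Related work

Table 1 compares our results with the bounds of Joulani et al. (2013), which are the closest earlier results at this level of generality.

| Setting | Earlier bound | This paper |
|---|---|---|
| Adversarial partial monitoring | factor $\mathbb E[G_n^*]+1$ | **factor $\kappa$, optimal** |
| Finite stochastic partial monitoring | penalty $\sum_i\Delta_i\mathbb E[G_{i,n}^*]$ | **penalty $\sum_i\Delta_i\mathbb E[\tau]$, optimal** |
| Realizable classification | at most $(\mathbb E[G_n^*]+1)M_0$ mistakes | **exactly $\kappa M_0$, for every class** |

*Table 1. A factor $c$ turns a regret bound $f(n)$ into $cf(n/c)$. The $\Delta_i$ are the gaps, $G^*_{i,n}$ is $G_n^*$ restricted to prediction $i$, and $M_0$ is the optimal expected mistake bound without delay.*

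Weinberger and Ordentlich (2002) solved the full information case with constant delay by interleaving instances. Section 4 adapts their lower bound, which repeats each example. Mesterharm (2005) studied mistake bounds under adversarial delays.

Later work obtained sharper bounds for particular problems. For adversarial bandits, see Cesa-Bianchi et al. (2016) and Zimmert and Seldin (2020). For stochastic bandits, see Mandel et al. (2015), Lancewicki et al. (2021) and Schlisselberg et al. (2026). In convex optimization with total delay $D$, the regret is $O(\sqrt{n+D})$ (Quanrud and Khashabi, 2015; Joulani et al., 2016). Under strong convexity it is $O(\log n+\min\{G_n^*\log n,\sqrt D\})$ (Qiu et al., 2025; Ryabchenko et al., 2026). These convex bounds hold for every delay sequence, whereas ours exploit the randomness of the delays. When $\tau\in\{0,\infty\}$, our reduction amounts to the subsampling used in label efficient prediction (Cesa-Bianchi et al., 2005).

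The number $\kappa$ is known in other fields. It is the mean *age of information* (Kaul et al., 2012) of a discrete-time queue with infinitely many servers (Tripathi et al., 2019, Theorem 4). Talak et al. (2018) observed that variable service times can reduce the age. Our copying rule resembles Nakamoto's (2008) longest-chain rule, and Dey and Gopalan (2022, Theorem 2.15) obtain the same product formula for the growth of a blockchain in a related delay model. What we add is the learning reduction, its regret identity and its exact optimality.

## 3. Optimal black-box algorithms

Throughout this section, BASE is an algorithm for the game without delays.

### 3.1 Adversarial setting

Following Joulani et al. (2013), we say that BASE *has regret bound* $f$ if $f:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, $f(0)=0$, and $\mathbb E[R_m]\le f(m)$ for all $m$ and all sequences, in the absence of delays.

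Our reduction uses one operation that BOLD does not: it duplicates the state of an instance. Duplicates draw their later random bits independently.

> **Algorithm 1: FRESH**
>
> Create one instance of BASE, label it $0$, and call it the master.
>
> For $t=1,2,\dots$:
>
> **Prediction.** Duplicate the master and label the duplicate $t$. Give it $x_t$ and play its prediction.
>
> **Update.** Let $s$ be the largest timestamp arriving in this round, if any. If $s$ exceeds the master's label, give $h_s$ to instance $s$, make it the master, and delete all instances with smaller labels. Ignore all other feedback.

The master at the start of round $t$ has label
$$p(t)=\max\{s<t:s+\tau_s<t\},$$
with $p(t)=0$ if the set is empty. We call $p(t)$ the *parent* of $t$. The *lineage* of $t$ is $L_t=\{t\}\cup L_{p(t)}$, where $L_0=\emptyset$, and we put $N_t=|L_t|$.

In round $t$, FRESH stores $t-p(t)+1$ instances, which is at most $\kappa+1$ in expectation. For constant delays it is the interleaving scheme. For random delays it may discard almost all feedback, and most rounds then lie on branches that die. The next lemma accounts for all rounds nonetheless.

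Let $\mathcal G_t$ be generated by $\tau_1,\dots,\tau_{t-1}$ and by the play up to and including prediction $t$. It is independent of $(\tau_s)_{s\ge t}$.

**Lemma 1.** *If each $Z_t$ is bounded and $\mathcal G_t$-measurable, then*
$$\mathbb E\sum_{t=1}^nZ_t=\sum_{t=1}^nw_{n-t}\,\mathbb E\sum_{s\in L_t}Z_s .$$

*Proof.* Put $\Phi_t=\sum_{s\in L_t}Z_s$, which is $\mathcal G_t$-measurable, and let $c_s=\#\{t\le n:p(t)=s\}$. Since $Z_t=\Phi_t-\Phi_{p(t)}$ and $\Phi_0=0$,
$$\sum_{t=1}^nZ_t=\sum_{s=1}^n(1-c_s)\Phi_s .$$
For $s,k\ge1$,
$$\{p(s+k)=s\}=\{\tau_s<k\}\cap\bigcap_{j=1}^{k-1}\{\tau_{s+k-j}\ge j\}.\tag{1}$$
This event is independent of $\mathcal G_s$ and has probability $w_{k-1}-w_k$. It is determined by $\tau_s,\tau_{s+1},\dots$, and so is $c_s$. Hence $c_s$ is independent of $\Phi_s$. Summing over $k\le n-s$ gives $\mathbb E[c_s]=1-w_{n-s}$, and the lemma follows. ∎

In words, an instance has one child on average in the long run, regardless of how well it has performed. Define
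$$V_n(f)=\sum_{t=1}^nw_{n-t}\,\mathbb E[f(N_t)].$$

**Theorem 2.** *If BASE has regret bound $f$, then FRESH satisfies, for every $n$,*
$$\mathbb E[R_n]\le V_n(f)\le\kappa_nf(n/\kappa_n)\le\kappa f(n/\kappa).$$

*Proof.* Fix $a\in\mathcal F$ and let $Z_t=r(x_t,a(x_t),b_t)-r(x_t,a_t,b_t)$. Condition on all delays. Then $L_t$ is fixed, and the predictions in the rounds of $L_t$ form an ordinary, non-delayed run of BASE on $(x_s,b_s)_{s\in L_t}$. Therefore $\mathbb E\sum_{s\in L_t}Z_s\le\mathbb E[f(N_t)]$. Lemma 1 gives $\mathbb E[R_n(a)]\le V_n(f)$, which proves the first inequality.

Lemma 1 with $Z_t=1$ gives
$$\sum_{t=1}^nw_{n-t}\,\mathbb E[N_t]=n.\tag{2}$$
The weights sum to $\kappa_n$, so the second inequality is Jensen's. The third holds because $f(x)/x$ is nonincreasing. ∎

Since $\kappa_n=\mathbb E[n-p(n)]\le\mathbb E[G_n]+1$, our factor never exceeds that of BOLD. With online gradient descent as BASE, we obtain regret $O(\sqrt{\kappa n})$ for convex Lipschitz losses on a bounded domain. Under strong convexity, the bound of Hazan et al. (2007) gives $O(\kappa\log(1+n/\kappa))$. Neither result needs a moment condition or any knowledge of the delay distribution.

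The proof also covers environments that choose $(x_t,b_t)$ using earlier predictions and $\tau_1,\dots,\tau_{t-1}$, in the following sense. Suppose that BASE draws each prediction afresh from a distribution determined by its own history, and satisfies $\sup_a\mathbb E[R_m(a)]\le f(m)$ against randomized non-oblivious environments. Given the delays, the environment and the instances outside $L_t$ together form such an environment for the run along $L_t$. Hence $\sup_a\mathbb E[R_n(a)]\le V_n(f)$. In this extension the supremum stays outside the expectation.

We next show that the first inequality of Theorem 2 cannot be improved by any amount. The construction is a form of pointer chasing (Papadimitriou and Sipser, 1984).

**Theorem 3.** *For every nondecreasing concave $f$ with $f(0)=0$ there is a game without side information such that:*

*(i) a deterministic algorithm has regret bound $f$ without delays;*

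*(ii) for every delay distribution and every $n$, the minimax expected regret equals $V_n(f)$, even if the forecaster is told all delays in advance.*

*Proof.* Let $\delta_j=f(j)-f(j-1)$ and $\delta_\infty=0$. This sequence is nonnegative and nonincreasing.

An outcome is a sequence $b\in[0,1]^{\mathbb N}$, and a prediction is a nonempty finite set $a$ of such sequences. The comparators are the singletons. Let
$$j(a,b)=\max_{u\in a}\ \min\{j:u(j)\ne b(j)\},\qquad \min\emptyset=\infty,$$
be the position at which the best guess first fails. The reward is $-\delta_{j(a,b)}$. The feedback consists of the first $j(a,b)$ coordinates of $b$. Write $j_t=j(a_t,b_t)$.

(i) The algorithm LIST predicts the set containing the zero sequence and all earlier feedbacks, padded with zeros.

Fix arbitrary outcomes and a comparator $\{u\}$. Call round $t$ *bad* if $j(\{u\},b_t)>j_t$. Only bad rounds contribute positive regret, and each contributes at most $\delta_{j_t}$. In a bad round, $j_t$ is finite and $b_t$ agrees with $u$ on its first $j_t$ coordinates.

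Suppose that $s<t$ are both bad. Some member of $a_t$ agrees with $u$ on the first $j_s$ coordinates, and hence with $b_t$ on the first $\min(j_s,j_t)$ coordinates. Thus $j_t>\min(j_s,j_t)$, that is, $j_t>j_s$. The regret in $m$ rounds is therefore at most $\delta_1+\dots+\delta_m=f(m)$.

(ii) The upper bound is Theorem 2. For the lower bound, draw $b$ with independent uniform coordinates and let $b_t=b$ for all $t$. The comparator $\{b\}$ earns zero. Fix the delays and the forecaster's internal randomness.

The map $p$ is nondecreasing and $N_t=1+N_{p(t)}$, so $N_t$ is nondecreasing by induction. Every feedback available in round $t$ therefore comes from a round $s$ with $N_s\le N_{p(t)}=N_t-1$.

We claim that, almost surely, $j_t\le N_t$ and $h_t$ is a function of $b(1),\dots,b(N_t)$. If this holds before round $t$, then $a_t$ is almost surely a function of $b(1),\dots,b(N_t-1)$. As $a_t$ is finite and $b(N_t)$ is an independent uniform variable, almost surely no member of $a_t$ matches $b$ at position $N_t$. So $j_t\le N_t$, and $h_t$ is determined by $a_t$ and the first $N_t$ coordinates. This proves the claim.

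It follows that $R_n\ge\sum_{t\le n}\delta_{N_t}$ almost surely. Since $\sum_{s\in L_t}\delta_{N_s}=f(N_t)$, Lemma 1 shows that the right side has expectation $V_n(f)$. Some fixed $b$ gives at least this expected regret. ∎

For a fixed horizon $n$, the game can be made finite. Use sequences of length $n$ over $M$ letters, and sets of at most $n$ guesses. The claim then first fails in any given round with probability at most $n/M$, so the lower bound becomes $(1-n^2/M)V_n(f)$.

The closed form in Theorem 2 is asymptotically exact, uniformly in $f$. The proof is in Appendix A.

**Lemma 4.** $V_n(f)\ge\big(1-\tfrac12\sqrt{\kappa_n/n}\,\big)\,\kappa_nf(n/\kappa_n)$.

BOLD leaves open which free instance to use. No such choice recovers the gain from duplication.

**Proposition 5.** *Run BOLD with LIST on the game of Theorem 3, choosing free instances by any rule based on the past. For every $0<\beta<1+\mathbb E[\tau]$, its worst-case expected regret is at least $(1-o(1))\beta f(n/\beta)$.*

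*Proof.* Use the random constant outcome above. Almost surely, the $k$th prediction of each instance costs $\delta_k$. Hence $R_n=\sum_if(n_i)$, where instance $i$ is used $n_i$ times.

An instance is selected before the current delay is drawn, so we may give each instance its own i.i.d. sequence of delays. Let $k=\lceil n/\beta\rceil$, and choose a finite $c$ with $\mathbb E\min(1+\tau,c)>\beta$. If $n_i>k$, then the first $k$ values of $\min(1+\tau,c)$ for instance $i$ sum to at most $n\le k\beta$. By Hoeffding's inequality this has probability $e^{-\Omega(n)}$.

There are at most $n$ instances, so with probability $1-o(1)$ all $n_i$ are at most $k$. In that case concavity gives $R_n\ge nf(k)/k\ge(n/k)f(n/\beta)$. ∎

For $f(n)=\sqrt n$ and geometric delays with large mean $d$, BOLD thus pays at least about $\sqrt{dn}$, while the optimum is about $(\pi d/2)^{1/4}\sqrt n$. If the mean delay is infinite, the ratio of the two regrets tends to infinity with $n$.

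### 3.2 Finite stochastic setting

Now let there be $K$ predictions, no side information, and i.i.d. outcomes. Let $\Delta_i$ be the gap between the best mean reward and that of prediction $i$. Let $T_i(n)$ count the uses of $i$ in the first $n$ rounds. Performance is measured by $\bar R_n=\sum_i\Delta_i\mathbb E[T_i(n)]$, and $\bar R_n^{\rm Base}$ is this quantity for BASE without delays.

QPM-D (Joulani et al., 2013) keeps a queue of received feedback for each prediction. In each round it answers the requests of BASE from these queues until BASE requests a prediction whose queue is empty. It then plays that prediction.

We analyze QPM-D through the arrival times of the feedback. Let $U_m$ be the $m$th smallest of the numbers $(s+\tau_s)_{s\ge1}$, with $U_0=0$, and put $g_m=\mathbb E[U_m]-m$. Each $g_m$ is finite, because $\mathbb P(\tau\le c)>0$ for some finite $c$. This one sequence contains both prices of delay.

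**Lemma 6.** *We have $0=g_0\le g_1\le g_2\le\cdots$, with $g_1=\kappa-1$ and $\lim_mg_m=\mathbb E[\tau]$.*

*Proof.* The value of $g_1$ follows from the definition of $\kappa$. For $m\ge1$, $U_{m+1}$ is at least the $m$th smallest of $(s+\tau_s)_{s\ge2}$, which is distributed as $U_m+1$. This gives monotonicity. Next,
$$\sum_{s=1}^M\min(s+\tau_s,M)\le\sum_{m=1}^MU_m\le\sum_{s=1}^M(s+\tau_s).$$
For the left inequality, truncate all the numbers at $M$, after which those with $s\le M$ are the $M$ smallest. Subtracting $\sum_{s\le M}s$ and taking expectations gives
$$\frac1M\sum_{j=0}^{M-1}\mathbb E\min(\tau,j)\le\frac1M\sum_{m=1}^Mg_m\le\mathbb E[\tau].$$
The averages of the monotone sequence $g_m$ tend to $\mathbb E[\tau]$, so the sequence does too. ∎

In the next theorem the delay distribution may depend on the prediction.

**Theorem 7.** *Suppose that each use of prediction $i$ has an independent delay, drawn from a fixed distribution with mean $d_i$. Then, for every $n$, QPM-D satisfies*
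$$\bar R_n\le\bar R_n^{\rm Base}+\sum_{i:\Delta_i>0}\Delta_id_i .$$

*Proof.* Let $\tau_{i,s}$ be the delay of the $s$th use of $i$, and define $U_{i,m}$ from these delays as above.

QPM-D reads a feedback value only when it passes that value to BASE. The outcomes are i.i.d. and independent of the delays, so we may draw the value at that moment, from an i.i.d. sequence reserved for the prediction. In this construction the run of BASE, continued if necessary, is a non-delayed run that is independent of all delays. Let $m_i$ be the number of times $i$ occurs among its first $n$ requests. Up to the prediction in round $n$, BASE makes at most $n$ requests.

Consider the round in which QPM-D plays $i$ for the $k$th time, where $k\le T_i(n)$. At least $k-s$ rounds have passed since the $s$th use of $i$. Hence every feedback with $s+\tau_{i,s}<k$ has arrived. The queue is empty, so BASE has consumed all of these and has requested $i$ once more. Thus
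$$\#\{s:s+\tau_{i,s}<k\}<m_i,$$
which means that $k\le U_{i,m_i}$.

Therefore $T_i(n)\le U_{i,m_i}$. Independence and Lemma 6 give $\mathbb E[T_i(n)]\le\mathbb E[m_i]+d_i$. Multiply by $\Delta_i$ and sum. ∎

This penalty does not grow with the horizon. It is also the smallest possible, including the constant.

**Theorem 8.** *Fix $K\ge2$, a delay distribution common to all predictions, and $0\le g<\mathbb E[\tau]$. There are a finite game with $K$ predictions and rewards in $\{0,1\}$, an algorithm BASE, and a horizon $n$ with the following property. For every forecaster, some outcome distribution with $\sum_i\Delta_i=K-1$ gives*
$$\bar R_n\ge\bar R_n^{\rm Base}+g\sum_i\Delta_i .$$

The proof is in Appendix B. In particular, when $\mathbb E[\tau]=\infty$, no finite additive penalty works for all games, although the multiplicative price $\kappa$ is finite. Theorem 8 concerns guarantees that preserve the regret of an arbitrary BASE with leading constant one. It does not conflict with the smaller delay terms known for particular bandit algorithms.

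## 4. Online classification with delayed labels

Theorem 3 takes the worst case over games, and a particular game may be cheaper. In realizable classification, every game pays exactly the factor $\kappa$.

Let $\mathcal F$ be any class of functions from $\mathcal X$ to a finite label set. The feedback is the true label. A sequence is *realizable* if its labels agree with some member of $\mathcal F$. Let $M_\tau(\mathcal F)$ be the infimum, over randomized forecasters, of the supremum of the expected number of mistakes over all finite realizable sequences. Let $M_0(\mathcal F)$ be this value without delays. For two labels, $M_0(\mathcal F)$ is the randomized Littlestone dimension (Filmus et al., 2023).

**Theorem 9.** *For every class and every delay distribution, $M_\tau(\mathcal F)=\kappa M_0(\mathcal F)$.*

*Proof.* Suppose that BASE has expected mistake bound $M$. Apply Lemma 1 to the mistake indicators of FRESH. Subsequences of realizable sequences are realizable, so each lineage contains at most $M$ mistakes in expectation. Hence FRESH makes at most $\kappa M$.

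Conversely, take a delayed forecaster with expected mistake bound $M$, and fix $m\ge1$. Given a realizable sequence $(x_i,y_i)_i$, replace each example by a block of $m$ copies. Call a round *blind* if no label from its own block has yet arrived. The $k$th round of a block is blind with probability $w_{k-1}$.

Let $Q_i(y)$ be the expected number of blind rounds of block $i$ in which the forecaster predicts $y$. Then $\sum_yQ_i(y)=\kappa_m$. Moreover, $Q_i$ depends only on $x_i$ and the earlier labelled examples. A non-delayed forecaster can therefore predict $y$ in round $i$ with probability $Q_i(y)/\kappa_m$. Its expected number of mistakes is
$$\frac1{\kappa_m}\sum_i\sum_{y\ne y_i}Q_i(y)\le\frac M{\kappa_m}.$$
Thus $\kappa_mM_0(\mathcal F)\le M$, and we let $m\to\infty$. ∎

Classification also shows what $G_n^*$ measures. Take two hypotheses that agree at $x'$ and differ at $x''$, so that $M_0=1/2$. Suppose the *environment* knows all delays in advance. It can choose $t$ with $G_t=G_n^*$, show $x''$ in round $t$ and in the rounds outstanding at $t$, and show $x'$ otherwise. None of these $G_n^*+1$ rounds can use the label of another. A random target then forces $(G_n^*+1)/2$ expected mistakes, which matches BOLD. So $G_n^*+1$ is the price when the environment foresees the delays, and $\kappa$ is the price when it does not.

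## 5. Conclusion and future work

We determined the worst-case price of i.i.d. delays in both settings of Joulani et al. (2013). The multiplicative price is the mean time of the first arrival, and it is attained by duplicating the instance with the freshest feedback. The additive price is the mean delay per unit of gap, and QPM-D already attains it.

Our guarantees hold in expectation, and we have not determined the price of high-probability bounds. Lemma 1 uses independence to separate the performance of an instance from its number of children. The exact price of dependent delays, such as those produced by a congested server, remains open.

## A. Proof of Lemma 4

We first show by induction that $e_t=\mathbb E[N_t]$ satisfies $e_t\le1+(t-1)/\kappa$. Let $A$ be an integer variable with $\mathbb P(A>m)=w_m$, so that $\mathbb E[A]=\kappa$. By (1) and the induction hypothesis,
$$
\begin{aligned}
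e_t&=1+\sum_{k=1}^{t-1}\mathbb P(A=k)\,e_{t-k}\\
&\le1+\mathbb E\Big[\Big(1+\frac{t-1-A}{\kappa}\Big)\mathbb I\{A\le t-1\}\Big]\\
&=1+\frac{t-1}\kappa-\Big(w_{t-1}-\frac1\kappa\sum_{m\ge t-1}w_m\Big).
\end{aligned}
$$
The last bracket is nonnegative because $w_{j+m}\le w_jw_m$. This completes the induction.

Let $N$ be distributed as $N_t$ with probability $w_{n-t}/\kappa_n$, for $t=1,\dots,n$. Then $V_n(f)=\kappa_n\mathbb E[f(N)]$. By (2), $N$ has mean $\lambda=n/\kappa_n$. Lemma 1 with $Z_t=2N_t-1$ gives
$$\kappa_n\mathbb E[N^2]=\sum_{t=1}^n(2e_t-1)\le n+\frac{n^2}{\kappa_n}.$$
Hence $\operatorname{Var}(N)\le\lambda$, and $\mathbb E(\lambda-N)_+=\frac12\mathbb E|N-\lambda|\le\frac12\sqrt\lambda$.

Concavity and monotonicity give $f(x)\ge f(\lambda)\big(1-(\lambda-x)_+/\lambda\big)$ for all $x\ge0$. Taking expectations at $x=N$ proves the lemma. ∎

## B. Proof of Theorem 8

We build a game in which the best prediction is found through a long series of phases. Each phase needs $m$ feedbacks from one prediction, and it reveals which prediction the next phase needs. A delayed forecaster must either wait in each phase or build up a surplus for all $K$ predictions. We analyze an idealized version first, and then realize it with i.i.d. outcomes.

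**Parameters.** Choose $g<g'<\mathbb E[\tau]$. By Lemma 6, there is an even $m\ge2g'$ with $g_{m/2}\ge g'$ and $g'/(1+2g'/m)>g$. Put $\theta=(1+2g'/m)/K\in(0,1]$. Choose $L$ so large that
$$\gamma:=\frac{g'}\theta\big(1-(1-\theta)^L\big)>Kg .$$

**The idealized game.** Identify the predictions with $\mathbb Z_K$. For each pair $v=(i,k)\in\mathbb Z_K\times\{1,\dots,L\}$, draw an independent uniform *secret* $y_v\in\mathbb Z_K^L$. The pair $(i,k)$ *opens*, and its secret is revealed, when the $(km)$th feedback of prediction $i$ arrives. Apart from this, the forecaster observes only timestamps.

Set $i_1=0$ and, for $\ell=1,\dots,L$,
$$v_\ell=\big(i_\ell,\ \#\{j\le\ell:i_j=i_\ell\}\big),\qquad i_{\ell+1}=\sum_{j\le\ell}y_{v_j}(\ell)\pmod K .$$
The pairs $v_1,\dots,v_\ell$ are distinct, and they depend only on the first $\ell-1$ coordinates of the secrets. The hidden reward is $1$ for prediction $i_{L+1}$ and $0$ for all others. Thus $\sum_i\Delta_i=K-1$.

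BASE plays $i_\ell$ for $m$ rounds, for $\ell=1,\dots,L$ in turn, and then plays $i_{L+1}$ forever. After phase $\ell$ the pairs $v_1,\dots,v_\ell$ are open, so it can compute $i_{\ell+1}$. Since $i_{L+1}$ is uniform and independent of $i_1,\dots,i_L$, its regret averaged over the secrets is $(1-1/K)Lm$ for $n\ge Lm$.

**The next phase is unpredictable.** Take any delayed forecaster, and let it cycle through the predictions after round $n$. Let $D_\ell$ be the first round by the end of which $v_1,\dots,v_\ell$ are all open, with $D_0=0$. These times have finite expectations.

We claim that, for $1\le\ell\le L$, the value $i_{\ell+1}$ is uniform conditionally on the delays, the forecaster's internal randomness, $v_1,\dots,v_\ell$, $D_\ell$ and $a_1,\dots,a_{D_\ell}$.

To see this, let $v$ be the first of $v_1,\dots,v_\ell$ that opens at the end of round $D_\ell$. It is determined by the conditioning variables. Add $c\in\mathbb Z_K$ to $y_v(\ell)$. This does not change $v_1,\dots,v_\ell$. It also changes no prediction up to round $D_\ell$, because $y_v$ is revealed only after those predictions. So it is a measure-preserving bijection of the secrets compatible with the conditioning, and it shifts $i_{\ell+1}$ by $c$. The claim follows.

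**The surplus grows.** Put $I_\ell=D_\ell-\ell m$. For a fixed $\ell<L$, define the surplus of prediction $i$ by
$$B_i=T_i(D_\ell)-m\,\#\{j\le\ell:i_j=i\}\ge0 .$$
These surpluses sum to $I_\ell$. Let $B=B_{i_{\ell+1}}$. The claim gives $\mathbb E[B]=\mathbb E[I_\ell]/K$. For $\ell=0$ both sides are zero.

Opening $v_{\ell+1}$ requires at least $(m-B)_+$ feedbacks from rounds after $D_\ell$. Given the secrets and the internal randomness, $D_\ell$ is a stopping time for the delays, and $B$ is determined at that time. The later delays are again i.i.d. Therefore
$$
\begin{aligned}
\mathbb E[D_{\ell+1}-D_\ell]&\ge\mathbb E\big[(m-B)_++g_{(m-B)_+}\big]\\
&\ge m-\mathbb E[B]+g'\,\mathbb P(B\le m/2)\\
&\ge m+g'-(1+2g'/m)\,\mathbb E[B],
\end{aligned}
$$
by Lemma 6 and Markov's inequality. Hence $\mathbb E[I_{\ell+1}]\ge(1-\theta)\mathbb E[I_\ell]+g'$. Iterating gives $\mathbb E[D_L]\ge Lm+\gamma$.

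**From time to regret.** By the claim with $\ell=L$, the average regret of the forecaster is at least $(1-1/K)\,\mathbb E\min(D_L,n)$.

Let $C<\infty$ be the expected time that cyclic play needs to collect $Lm$ new feedbacks for every prediction. It depends neither on $n$ nor on the forecaster. Then
$$\mathbb E[D_L]\le\mathbb E\min(D_L,n)+C\,\mathbb P(D_L>n)\le(1+C/n)\,\mathbb E\min(D_L,n).$$
The average regret of the forecaster therefore exceeds that of BASE by at least
$$\Big(1-\frac1K\Big)\Big(\frac{Lm+\gamma}{1+C/n}-Lm\Big).$$
Fix $n\ge Lm$ so large that this is strictly greater than $(K-1)g$.

**Realization with i.i.d. outcomes.** We use Shamir's (1979) secret sharing. Take a large prime $q$ and encode $\mathbb Z_K^L$ injectively in $\mathbb F_q$. For each $(i,k)$, let $P_{i,k}$ be a polynomial of degree less than $km$ whose constant term encodes $y_{(i,k)}$. Its other coefficients are independent and uniform.

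An outcome consists of such a family $P$ and nonzero points $(z_i)_{i\in\mathbb Z_K}$. Each $P$ defines an outcome distribution, in which $P$ is fixed and the points are drawn independently and uniformly in every round. The reward is determined by the secrets as before. The feedback for prediction $i$ is $z_i$ together with $(P_{i,k}(z_i))_{k\le L}$. This is a finite game.

Condition on the event that all $Kn$ points are distinct. This event is independent of $P$ and of the delays. Any $km$ values of $P_{i,k}$ at these points determine its secret, so BASE can be implemented by interpolation.

Conversely, any $km-1$ of these values are independent and uniform given the secret, and together with the secret they determine the polynomial. A forecaster in the idealized game can therefore simulate the real feedback exactly. It draws the distinct points itself, uses uniform values for the first $km-1$ arrivals, and interpolates once the secret is revealed. So, on this event, the idealized lower bound applies to every forecaster of the real game.

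The event fails with probability $O(K^2n^2/q)$, and all regrets lie in $[0,n]$. For large $q$, the average of $\bar R_n-\bar R_n^{\rm Base}$ over $P$ is thus still at least $(K-1)g$, for every forecaster. Some $P$ attains at least this average. ∎
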